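# The Price of Merging: Tight Convergence Rates for Tabular Interpolated Policy Gradient with an Overestimating Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Interpolated policy gradient (IPG) can subtract a critic on on-policy states and add it back on replayed states. A penalized form of this update never decreases the return, whatever the critic. This paper determines how fast such updates can converge. We consider tabular policies, expected gradients, and critics that rank actions correctly but may inflate action gaps by a factor of up to $\kappa$. For every fixed schedule of replay weights, we find the exact optimal worst-case value error among updates that ascend the IPG surrogate at each state they change. With uniform replay of all past data and interpolation weight $\nu=0$, the usual rate $\gamma^K$ after $K$ iterations becomes $K^{-\log(1/\gamma)/\log\kappa}$. Removing either the control variate or the replay restores the usual rate. A second construction also covers momentum and small gradient errors. Its critic is the exact action-value function for a reward that is overstated at one state. For any $\nu<1$ and large horizon $H=1/(1-\gamma)$, IPG with full replay then needs $\exp(\Omega(H/\log H))$ iterations from a specified initial policy, while greedy versions of the other variants need at most $H/4$.

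## 1 Introduction

Policy gradient methods can use old data in two ways. They can fit a critic to it and use the critic as a control variate, as in Q-Prop (Gu et al., 2017a). They can also evaluate the policy update on old states, as in DDPG (Lillicrap et al., 2016). Interpolated policy gradient (Gu et al., 2017b) places both in one family, indexed by an interpolation weight $\nu$, a sampling distribution $\beta$, and the use of a control variate (CV). When both devices are active, the correction term of the control variate is moved to the replayed states and merged with the off-policy term. Gu et al. (2017b) bound the resulting bias, and derive for $\nu=0$ an algorithm whose return is non-decreasing for every critic and every $\beta$. They observe that its penalty may make progress slow, but give no rate.

One might hope to get a good rate from a sharper bias bound or better step sizes. We show that the obstacle is the merged gradient itself. An improved policy often visits states that are rare in the buffer. At those states the critic is subtracted with more weight than it is added back, so a critic that overrates a good action can turn the update against that action. The learner must then wait for the buffer to catch up. If the buffer keeps growing, each wait multiplies the elapsed time by a constant.

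We prove two results for tabular policies. Theorem 1 treats expected gradients and critics that rank actions correctly and inflate gaps by at most $\kappa$. It shows that the best statewise ascent method makes, in the worst case, exactly one policy iteration step each time a fraction

$$\tau=(1-\nu)(1-1/\kappa) \tag{1}$$

of the replay distribution is renewed. The lower bound covers the monotonic algorithm of Gu et al. (2017b), and it survives when the penalty is reduced or removed. Theorem 2 gives an exponential lower bound with a non-adversarial critic and with all nonzero probabilities at least inverse polynomial. It holds for a wider class of updates that includes momentum. The optimal rate was previously known for exact on-policy updates (Johnson et al., 2023), which correspond to $\tau=0$.

## 2 Preliminaries

We consider a finite MDP with discount $\gamma\in(0,1)$, horizon $H=1/(1-\gamma)$, and an initial distribution $\mu$ of full support. The return is $J(\pi)=\sum_s\mu(s)V^\pi(s)$, and $V^*,J^*$ are the optimal values. The unnormalized visitation frequency $\rho^\pi(s)=\sum_t\gamma^t\Pr(s_t=s)$ satisfies $\mu(s)\le\rho^\pi(s)\le H$. A *run* is a sequence of tabular policies $\pi_1,\pi_2,\dots$. We write $\rho_k,V_k,Q_k$ for the quantities of $\pi_k$. The critic $Q_w$ may change at every iteration.

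### 2.1 Replay

At iteration $k$, the buffer samples the data of iteration $j\le k$ with probability $p_{k,j}$. Define

$$\rho^\beta_k=\sum_{j=1}^k p_{k,j}\,\rho_j,\qquad W_k(t)=\sum_{j=t}^k p_{k,j}.$$

Thus $W_k(t)$ is the share of replay collected since iteration $t$. *Full replay* is $p_{k,j}=1/k$. A *window of size $m$* is uniform on the last $\min(k,m)$ iterations. On-policy sampling, $\beta=\pi$, is $p_{k,k}=1$.

### 2.2 Interpolated Policy Gradient

The surrogate objectives in Theorem 2 of Gu et al. (2017b) can be written as

$$\tilde J_k(\pi)=J(\pi_k)+\sum_{s,a}\big(\pi(a|s)-\pi_k(a|s)\big)\,g_k(s,a).$$

With the control variate, the gradient is

$$g_k(s,a)=(1-\nu)\rho_k(s)\big(Q_k(s,a)-Q_w(s,a)\big)+\rho^\beta_k(s)\,Q_w(s,a). \tag{2}$$

Without it, the gradient is

$$g_k(s,a)=(1-\nu)\rho_k(s)\,Q_k(s,a)+\nu\rho^\beta_k(s)\,Q_w(s,a). \tag{3}$$

Eq. 3 is also the expected gradient when the control variate is used but its correction term stays on-policy. Unless stated otherwise, $g_k$ refers to Eq. 2.

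### 2.3 Policy Updates

A run is an *ascent run* if, for every $k$ and $s$, either $\pi_{k+1}(\cdot|s)=\pi_k(\cdot|s)$ or

$$\sum_a\big(\pi_{k+1}(a|s)-\pi_k(a|s)\big)\,g_k(s,a)>0. \tag{4}$$

This includes projected, softmax and natural gradient steps, mirror ascent, and greedy steps. Step sizes may depend on the state and on full knowledge of the MDP.

It also includes maximizing $\tilde J_k(\pi)-P(\pi)$ for any penalty or constraint $P$ that does not increase when $\pi$ is reset to $\pi_k$ at one state. At a maximizer, no state has a negative left side in Eq. 4, since resetting that state would increase the objective. We break ties by resetting the states where it is zero. The penalty in Algorithm 2 of Gu et al. (2017b) has this property, because it is a non-decreasing function of statewise quantities that are nonnegative and vanish at $\pi_k$. So do maximum-KL and average-KL trust regions.

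## 3 Control Variates on Replayed States

For $\kappa\ge1$, call $Q_w$ a *$\kappa$-critic* at iteration $k$ if, for all $s,a,a'$, there is $\lambda\in(0,\kappa]$ such that

$$Q_w(s,a)-Q_w(s,a')=\lambda\big(Q_k(s,a)-Q_k(s,a')\big).$$

Acting greedily on such a critic is exact policy iteration.

### 3.1 A Coverage Threshold

Substituting a $\kappa$-critic into Eq. 2 gives

$$g_k(s,a)-g_k(s,a')=\lambda\Big[\rho^\beta_k(s)-(1-\nu)\big(1-\tfrac1\lambda\big)\rho_k(s)\Big]\big(Q_k(s,a)-Q_k(s,a')\big). \tag{5}$$

The bracket is positive for all $\lambda\in(0,\kappa]$ exactly when $\rho_k^\beta(s)>\tau\rho_k(s)$, with $\tau$ as in Eq. 1. We therefore measure time by renewals of the buffer:

$$t_0=1,\qquad t_{i+1}=1+\min\{k\ge t_i: W_k(t_i)\ge\tau\},\qquad N_\tau(K)=\max\{i:t_i\le K\}, \tag{6}$$

where $\min\emptyset=\infty$. Note that $t_1=2$ and $N_0(K)=K-1$. Algorithm 1 takes one greedy step per renewal.

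---

**Algorithm 1** Greedy IPG with waiting

1: Set $t\leftarrow1$.
2: **for** $k=1,2,\dots$ **do**
3: &emsp; **if** $W_k(t)\ge\tau$ **then**
4: &emsp;&emsp; Make $\pi_{k+1}$ greedy for $g_k$, keeping $\pi_k$ at states where it is already greedy. Set $t\leftarrow k+1$.
5: &emsp; **else** set $\pi_{k+1}\leftarrow\pi_k$.

---

### 3.2 Relationship to the Other Members of the Family

For Eq. 3, the factor multiplying the true action gap is $(1-\nu)\rho_k+\nu\lambda\rho^\beta_k$, which is always positive. Waiting is also unnecessary when $\beta=\pi$ or $\nu=1$. Table 1 summarizes the consequences, which follow from Theorem 1 and Corollary 1.

| $\beta$ | $\nu$ | CV | Example | Optimal worst-case error |
|---|---|---|---|---|
| any | any | No | on-policy gradient ($\nu=0$) | $\gamma^{K-1}H$ |
| $\pi$ | any | Yes | Q-Prop ($\nu=0$) | $\gamma^{K-1}H$ |
| any | $1$ | either | off-policy actor-critic | $\gamma^{K-1}H$ |
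| full replay | $<1$ | Yes | merged IPG | $\Theta(K^{-\alpha})H$ |

Table 1: Sup-norm value error of the best ascent run with $\kappa$-critics, for fixed $\gamma$, $\nu$ and $\kappa>1$. Here $\alpha=\log\gamma/\log(1-\tau)$.

## 4 Theoretical Analysis

We first give the exact rate and its consequences, and then a lower bound for more general updates. The proofs follow the references.

### 4.1 The Optimal Rate of Ascent Runs

**Theorem 1.** *Fix $\gamma\in(0,1)$, $\nu\in[0,1]$, $\kappa\ge1$, the replay weights, and $K\ge1$. Let $N=N_\tau(K)$, and let rewards lie in $[0,1]$.*

*(a) In every MDP and for all $\kappa$-critics, Algorithm 1 produces an ascent run with $\|V^*-V_K\|_\infty\le\gamma^NH$.*

*(b) For every $\varepsilon>0$, there are a two-action MDP with $N+4$ states, a full-support policy $\pi_1$, and a rule that chooses a $\kappa$-critic from the run so far, such that every ascent run from $\pi_1$ has*

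$$\|V^*-V_K\|_\infty\ge\gamma^NH-\varepsilon,\qquad J^*-J(\pi_K)\ge\gamma^{N+1}H-\varepsilon.$$

*For the gradient in Eq. 3, both parts hold with $N=K-1$.*

The optimal worst-case value error is therefore exactly $\gamma^NH$. In the construction for (b), every ascent run has non-decreasing values at every state, so the monotonic improvement guarantee holds throughout.

**Corollary 1.** *Let $\tau>0$ and $N=N_\tau(K)$.*

1. *For full replay, $\gamma K^{-\alpha}\le\gamma^N\le(\tau K)^{-\alpha}$, where $\alpha=\log\gamma/\log(1-\tau)$.*
2. *For a window of size $m$, $N=K/\lceil\tau m\rceil+O(m)$.*
3. *The on-policy value $N=K-1$ is attained if and only if $p_{k,k}\ge\tau$ for all $k<K$.*

For fixed $\tau>0$ and full replay, guaranteeing error $H/2$ thus takes $\exp(\Theta(H))$ iterations.

#### 4.1.1 Additive Critic Error

Gu et al. (2017b) measure the critic by the largest error $\delta$ in its advantage estimates. This error appears explicitly in their bias bound only through the term $\nu\delta H$, which vanishes at $\nu=0$. The return after finitely many iterations behaves differently.

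**Corollary 2.** *Let $\nu<1$ and $\delta\in(0,1]$, and use a window of size $m\le\infty$. Suppose that $\Lambda=\sum_{j=1}^{K-1}1/\min(j,m)$ satisfies $1\le\Lambda\le(1-\nu)H/2$. There are an MDP with rewards in $[0,1]$, an initial policy, and a rule choosing $2$-critics with advantage error at most $\delta$, such that every ascent run has*

$$J^*-J(\pi_K)\ge\frac{(1-\nu)\,\delta H}{17\,\Lambda}.$$

With $\nu=0$ and full replay, an error of order $\delta H/\log K$ can thus remain for $K$ exponentially large in $H$. This is consistent with the bias bound, where the effect falls inside the divergence term.

### 4.2 A Lower Bound for General Updates

The construction for Theorem 1 uses an adaptive critic and very small probabilities, and it does not cover momentum. The next result removes these three restrictions, at the cost of a logarithm in the exponent.

In a two-action MDP, let $D_k(s)$ be the difference between the two entries of $g_k(s,\cdot)$, and let $\hat D_k(s)$ be an estimate of it. Call a run *sign-respecting* if the probability of an action at $s$ exceeds its initial value only after some earlier $\hat D_j(s)$ has strictly favored that action. Nothing else is required. Ascent runs are sign-respecting with $\hat D=D$. Momentum and Adam on tabular logits, started with zero momentum, are sign-respecting for any positive step sizes.

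**Theorem 2.** *Let $H\ge1000$, $\nu\in[0,1)$ and $\kappa\in(1,2]$. Put*

$$L=\lceil\log_2(32H)\rceil,\qquad B=\Big\lfloor\frac{H}{4(L+1)}\Big\rfloor,\qquad z=\frac{\tau}{2^LH^3}>\frac{\tau}{64H^4}.$$

*There are a two-action MDP with at most $H/4+2$ states and rewards in $[-1,1]$, and a policy $\pi_1$, with the following properties. All initial-state probabilities, initial action probabilities and nonzero transition probabilities are at least $z$. Let $Q_w$ be the exact action-value function of the current policy when the reward at one goal state is changed from $1$ to $\kappa$.*

*(a) For any replay weights, every sign-respecting run from $\pi_1$ with $|\hat D_k-D_k|\le z$ for all $k$ has $J^*-J(\pi_K)\ge H/3$ whenever $N_{\tau/8}(K)\le B-2$. With full replay, this holds for all*

$$K\le\exp\big(\tau(B-2)/8\big)=\exp\big(\Omega(\tau H/\log H)\big).$$

*(b) Keep the MDP and the critic, and either remove the control variate, set $\beta=\pi$, or set $\nu=1$. Then greedy steps on the expected gradient reach an optimal policy within $H/4$ updates.*

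When $\hat D=D$, part (a) also holds for a $\kappa$-critic (Section 10.3). For such critics, the exponent is optimal in $H$ up to the factor $\log H$, by Theorem 1(a).

## 5 Related Work

The closest result is due to Johnson et al. (2023). They show that policy mirror descent with exact values can converge at rate $\gamma^k$. They also show that no step sizes improve on this, up to a factor of two, during the first $(|\mathcal S|-1)/2$ iterations. Our constructions share their principle that improvement spreads through the MDP one step per iteration. Our sign-respecting runs are modeled on the zero-respecting methods of Carmon et al. (2020). The new ingredient is that the change which makes a state improvable also makes it under-represented in the buffer. With full replay, the lower bound then lasts for exponentially many iterations in the number of states.

Iwaki & Asada (2017) give further improvement bounds for mixed on- and off-policy samples, and Zheng et al. (2026) give convergence upper bounds for importance-weighted replay. Tucker et al. (2018) identify a different bias in Q-Prop and IPG, caused by normalization in the implementations. Known failures caused by incorrect state weights use parameters shared between states (Imani et al., 2018; Liu et al., 2019; Nota & Thomas, 2020). With tabular policies and exact values, convergence holds for very general state weights (Laroche & Tachet des Combes, 2021). Eq. 5 shows that the merged control variate can make the effective weight zero or negative even in the tabular case.

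Other exponential lower bounds have other causes. Li et al. (2021) treat softmax policy gradient with bounded step sizes, where natural gradients remove the difficulty. Kumar et al. (2020) treat Q-learning with replay on MDPs with exponentially many states. Slow progress from averaging over all past iterates is known for value aggregation (Cheng & Boots, 2018) and fictitious play (Panageas et al., 2023), and our geometrically growing waits are in the same spirit.

## 6 Numerical Illustration

The following numbers are computed from Theorem 1 and are not experimental. Take $\gamma=0.99$, $\nu=0$ and $\kappa=1.1$, so that $\tau=1/11$. Guaranteeing value error at most $H/10$ requires $N=230$ renewals. With $\beta=\pi$, this takes 230 updates. With full replay, it takes more than $1.1^{229}>3\times10^9$.

A buffer of $10^6$ transitions with batches of 5000, the sizes used by Gu et al. (2017b), corresponds to $m=200$. Its long-run worst-case slowdown is a factor of $\lceil200/11\rceil=19$.

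## 7 Discussion

For tabular policies and critics that rank actions correctly, control variates and replay each preserve the rate of policy iteration. Merging them can cost an exponential factor when the critic overestimates, a common tendency of off-policy critics (Fujimoto et al., 2018). Theorem 1 identifies two remedies. One is to keep the correction term on-policy, which gives Eq. 3. The other is to draw at least a fraction $\tau$ of the replayed states from the current batch. Adding fresh data to each minibatch was proposed on empirical grounds by Zhang & Sutton (2017), and Corollary 1 gives the exact amount needed in our setting.

These results count iterations in the worst case over MDPs and initial policies. They do not measure the variance that replay saves, so they are compatible with the benchmark gains reported for IPG.

## References

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

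Cheng, C.-A. and Boots, B. Convergence of value aggregation for imitation learning. *AISTATS*, 2018.

Fujimoto, S., van Hoof, H., and Meger, D. Addressing function approximation error in actor-critic methods. *ICML*, 2018.

Gu, S., Lillicrap, T., Ghahramani, Z., Turner, R. E., and Levine, S. Q-Prop: Sample-efficient policy gradient with an off-policy critic. *ICLR*, 2017a.

Gu, S., Lillicrap, T., Ghahramani, Z., Turner, R. E., Schölkopf, B., and Levine, S. Interpolated policy gradient: Merging on-policy and off-policy gradient estimation for deep reinforcement learning. *NIPS*, 2017b.

Imani, E., Graves, E., and White, M. An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*, 2018.

Iwaki, R. and Asada, M. On- and off-policy monotonic policy improvement. arXiv:1710.03442, 2017.

Johnson, E., Pike-Burke, C., and Rebeschini, P. Optimal convergence rate for exact policy mirror descent in discounted Markov decision processes. *NeurIPS*, 2023.

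Kumar, A., Gupta, A., and Levine, S. DisCor: Corrective feedback in reinforcement learning via distribution correction. arXiv:2003.07305, 2020.

Laroche, R. and Tachet des Combes, R. Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*, 2021.

Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. Softmax policy gradient methods can take exponential time to converge. *COLT*, 2021.

Lillicrap, T. P., et al. Continuous control with deep reinforcement learning. *ICLR*, 2016.

Liu, Y., Swaminathan, A., Agarwal, A., and Brunskill, E. Off-policy policy gradient with state distribution correction. arXiv:1904.08473, 2019.

Nota, C. and Thomas, P. S. Is the policy gradient a gradient? *AAMAS*, 2020.

Panageas, I., Patris, N., Skoulakis, S., and Cevher, V. Exponential lower bounds for fictitious play in potential games. *NeurIPS*, 2023.

Tucker, G., Bhupatiraju, S., Gu, S., Turner, R. E., Ghahramani, Z., and Levine, S. The mirage of action-dependent baselines in reinforcement learning. *ICML*, 2018.

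Zhang, S. and Sutton, R. S. A deeper look at experience replay. arXiv:1712.01275, 2017.

Zheng, H., Xie, W., Feng, M. B., and Choy, K. Variance reduction based experience replay for policy optimization. arXiv:2602.05379, 2026.

## 8 Proof for Theorem 1

We use two standard facts about policy improvement. If $\sum_a\pi'(a|s)Q^\pi(s,a)\ge V^\pi(s)$ for all $s$, then $V^{\pi'}\ge V^\pi$. If $\pi'$ is greedy for $Q^\pi$, then $\|V^*-V^{\pi'}\|_\infty\le\gamma\|V^*-V^\pi\|_\infty$.

### 8.1 Upper bound

Algorithm 1 takes greedy steps at the iterations $k=t_{i+1}-1$. At such an iteration, $\pi_j=\pi_k$ for $t_i\le j\le k$. With $W=W_k(t_i)\ge\tau$, every state satisfies

$$\rho_k^\beta(s)\ge W\rho_k(s)+(1-W)\mu(s)>\tau\rho_k(s).$$

The last inequality is strict because either $W>\tau$ or $W=\tau<1$. By Eq. 5, $g_k$ and $Q_k$ rank the actions identically, so the update is a policy iteration step. For Eq. 3, the rankings agree at every iteration by Section 3.2, and we run the algorithm with threshold $0$. The policy $\pi_K$ results from $N$ such steps, and the initial error is at most $H$. $\square$

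### 8.2 The hard instance

Let $n=N+2$, let $\sigma\in(0,1/2)$, and put $\xi=\sigma/H^2$. The number $z\in(0,\xi/n)$ will be chosen below. The states are rungs $1,\dots,n$, an absorbing goal with reward $1$ per step, and an absorbing sink with reward $0$. Each rung has two actions.

- *Stop* pays $\sigma$ and moves to the sink.
- *Go* moves from $i$ to $i-1$ with probability $1-\sigma$, and to $i+1$ with probability $\sigma$. Here $0$ means the goal and $n+1$ means the sink. It pays $1$ at rung $1$ and nothing at the other rungs.

Set $\mu(1)=\sigma$ and $\mu(n)=1-\sigma-nz$, and give mass $z$ to each of the other $n$ states. Write $x_k(i)=\pi_k(\text{go}|i)$, and start from $x_1(i)=z$. Let $\Delta_k(i)=Q_k(i,\text{go})-\sigma$ be the true action gap.

The critic is $Q_w(s,\cdot)=\lambda Q_k(s,\cdot)$, where $\lambda$ depends on $s$ and $k$. If $\rho_k^\beta(s)>\tau\rho_k(s)$, take $\lambda=1$. Otherwise take the $\lambda\in(1,\kappa]$ that makes the bracket in Eq. 5 zero. It exists because the bracket is positive at $\lambda=1$ and nonpositive at $\lambda=\kappa$. Then

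$$g_k(i,\text{go})-g_k(i,\text{stop})=\rho_k^\beta(i)\,\Delta_k(i)\,\mathbf 1\{\rho_k^\beta(i)>\tau\rho_k(i)\}. \tag{7}$$

For Eq. 3, use the exact critic. The difference in Eq. 7 is then a positive multiple of $\Delta_k(i)$, and the argument below applies with $\tau=0$.

Fix an ascent run. Let $T_i$ be the first $k$ with $x_k(i)>z$, or $\infty$ if there is none.

**Lemma 3.** *For all $j\le k$ and all $i$, $x_j(i)\le\max\{z,x_k(i)\}$.*

*Proof.* By Eqs. 4 and 7, $x(i)$ can move only in the direction of the sign of $\Delta_k(i)$. Hence $V_{k+1}\ge V_k$, and so $\Delta_k(i)$ is non-decreasing in $k$. The sequence $x_k(i)$ is therefore first non-increasing and then non-decreasing. It starts at $z$. $\square$

**Lemma 4.** *If $x_k(l)\le\xi$, then $V_k(i)\le(2-\gamma)\sigma$ for $i\ge l$, and $\Delta_k(i)<0$ for $i>l$.*

*Proof.* We have $V_k(l)\le\sigma+\xi H=(2-\gamma)\sigma$. A trajectory from $i>l$ either reaches $l$ having collected no reward, or collects at most $\sigma$ in total. This gives the first claim. For $i>l$, it follows that $Q_k(i,\text{go})\le\gamma(2-\gamma)\sigma<\sigma$. $\square$

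Suppose $T_i<\infty$, and let $k=T_i-1$. Since $x(i)$ increases at iteration $k$, Eq. 7 and Lemma 4 give

$$\rho_k^\beta(i)>\tau\rho_k(i),\qquad x_k(l)>\xi>z\quad\text{for all }l<i. \tag{8}$$

In particular, $T_l<T_i$ for all $l<i$.

### 8.3 Visitation of the next rung

For $2\le i\le n-1$, let $R_i(x)$ be the visitation frequency of rung $i$ after two changes. We set $x(l)=0$ for all $l\ge i$, and we use the initial distribution with mass $\sigma$ at rung $1$ and $1-\sigma$ at rung $n$.

The mass at rung $n$ stops at once. So $R_i(x)$ is a sum, over paths from $1$ to $i$, of monomials in $x(1),\dots,x(i-1)$ with nonnegative coefficients. It is therefore non-decreasing in $x$, and it vanishes if $x(i-1)=0$. If $x(l)\ge\xi$ for all $l<i$, the direct upward path gives

$$R_i(x)\ge R_0:=\sigma(\gamma\sigma\xi)^n.$$

Let $P_x$ be the transition matrix of the policy $x$. The visitation vector $\mu^\top(I-\gamma P_x)^{-1}$ is smooth in $(\mu,x)$ on a compact convex set, and hence Lipschitz. So there is $M>0$, depending only on $\gamma,\sigma,n$, such that

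$$\begin{aligned}
|\rho^x(i)-R_i(x)|&\le Mz&&\text{if }x(l)\le z\text{ for all }l\ge i,\\
\rho^x(i)&\le Mz&&\text{if }x(l)\le z\text{ for all }l\ge i-1.
\end{aligned} \tag{9}$$

Let $\Gamma$ be the smallest positive number among the values $\tau-W_k(t)$ with $1\le t\le k\le K$, or $1$ if none is positive. Choose $z$ so small that $2Mz<\Gamma R_0$. This choice does not depend on the run.

### 8.4 Main proof of the lower bound

We show by induction that $T_i\ge\min\{t_i,K+1\}$ for $1\le i\le n-1$. The base case is $T_1\ge2=t_1$.

Let $i\ge2$, suppose $T_i\le K$, and put $k=T_i-1$. By Eq. 8 and the induction hypothesis, $t_{i-1}\le T_{i-1}\le k$. Write $R=R_i(x_k)\ge R_0$ and $W=W_k(t_{i-1})$.

For $j\le k$, we have $x_j(l)\le z$ when $l\ge i$, by the ordering of the times $T_l$. We also have $x_j(l)\le x_k(l)$ when $l<i$, by Lemma 3 and Eq. 8. Eq. 9 and the monotonicity of $R_i$ give $\rho_j(i)\le R+Mz$. If $j<t_{i-1}$, then also $x_j(i-1)\le z$, so $\rho_j(i)\le Mz$. Averaging over $j$ and using Eq. 8,

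$$WR+Mz\ \ge\ \rho_k^\beta(i)\ >\ \tau\rho_k(i)\ \ge\ \tau R-Mz.$$

Thus $\tau-W<2Mz/R_0<\Gamma$, which forces $W\ge\tau$. By Eq. 6, $T_i=k+1\ge t_i$. This completes the induction.

Since $t_{N+1}>K$, we obtain $x_K(N+1)\le z$. By Lemma 4, $V_K(N+1)$ and $V_K(N+2)$ are at most $2\sigma$. Always choosing go shows that $V^*(i)\ge(1-\sigma)^n\gamma^{i-1}H$. Therefore

$$\|V^*-V_K\|_\infty\ge(1-\sigma)^n\gamma^NH-2\sigma,\qquad J^*-J(\pi_K)\ge\mu(n)\big((1-\sigma)^n\gamma^{N+1}H-2\sigma\big).$$

As $\mu(n)\ge1-2\sigma$, taking $\sigma$ small enough proves (b). $\square$

## 9 Proofs for the Corollaries

*Proof of Corollary 1.* For full replay, put $u_i=t_i-1$ and $h=1/(1-\tau)$. Then $W_k(t_i)=1-u_i/k$, so $u_1=1$ and $u_{i+1}=\lceil hu_i\rceil$ for $i\ge1$. Hence

$$h^{i-1}\le u_i\le\frac{h^i-1}{h-1}<\frac{h^{i-1}}{\tau}\qquad(i\ge1). \tag{10}$$

Since $u_N<K\le u_{N+1}$, we get $\log_h(\tau K)\le N\le1+\log_hK$. This is the first claim.

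For a window of size $m$, all increments $t_{i+1}-t_i$ lie between $1$ and $m$, and they equal $\lceil\tau m\rceil$ once $t_i\ge m$. This gives the second claim. The third follows from Eq. 6, because $W_k(k)=p_{k,k}$. $\square$

*Proof of Corollary 2.* Choose $\kappa$ so that $\tau=\Lambda/H$. The hypothesis gives $\kappa\le2$ and $H\ge2$. For $i<N$ and $k=t_{i+1}-1$,

$$\tau\le W_k(t_i)\le\sum_{j=t_i}^{k}\frac1{\min(j,m)}.$$

Summing over $i$ gives $N\le\Lambda/\tau=H$. Hence $\gamma^{N+1}\ge(1-1/H)^{H+1}\ge1/8$.

Multiply the rewards of Section 8.2 by $c=(1-\nu)\delta/(2\Lambda)\le1$. This does not change the set of ascent runs. The advantage error of the critic is now at most

$$(\kappa-1)cH=\frac{\kappa\tau}{1-\nu}\,cH\le\delta.$$

Theorem 1(b) gives $J^*-J(\pi_K)\ge c(H/8-\varepsilon)$, which implies the claim for small $\varepsilon$. $\square$

## 10 Proof for Theorem 2

Lemma 3 is no longer available. A sign-respecting run can undo earlier progress, which lowers the current visitation of a state and makes it look well covered. The construction below prevents this. The benefit of acting at a *gate* depends on the product of $L$ action probabilities, while the visitation of the gate depends on their sum. If the product is not negligible, the sum is within a factor of two of its maximum.

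### 10.1 The hard instance

There are rungs $1,\dots,n$ with $n=B(L+1)\le H/4$, an absorbing goal (rung $0$) with reward $1$ per step, and an absorbing sink with reward $0$. Divide the rungs into $B$ consecutive stages. From the bottom up, each stage consists of *feeders* $l=1,\dots,L$ followed by one gate.

- *Stop* pays $0$ and moves to the sink.
- *Go* pays $-1/8$ and moves down one rung. At feeder $l$, with probability $2^{l-L}/H$, it moves instead to the gate of the same stage.

Let $q=2^{-L}/H^2$, so that $zH=\tau q$. Feeder $l$ of each stage has initial mass $2^{-l}/H$. The goal, the sink and every gate except rung $n$ have mass $\tau q$. Rung $n$ has the rest. Since $L\ge15$, we have $B\le H/64$, and so

$$\mu(n)\ge1-B/H-(B+1)\tau q\ge31/32.$$

Every state has initial mass at least $zH$. The initial policy goes with probability $x_1(i)=z$ at each rung and is uniform at the absorbing states. The stated lower bounds on the probabilities follow.

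Let $G_k(i)$ and $C_k(i)$ be the expected discounted goal reward and the expected discounted cost, when the agent goes at $i$ and then follows $\pi_k$. Then

$$Q_k(i,\text{go})=G_k(i)-C_k(i),\qquad Q_w(i,\text{go})=\kappa G_k(i)-C_k(i),$$

and both functions vanish on stop. To reach the goal from $i$, the agent must visit every lower rung and choose go on its first visit. Hence

$$\tfrac18\le C_k(i)\le\tfrac H8,\qquad 0\le G_k(i)\le H\prod_{1\le i'<i}x_k(i'). \tag{11}$$

If $x_k(i')=1$ for all $1\le i'<i$, the direct downward path gives

$$G_k(i)\ge(1-1/H)^{2n}H\ge H/2. \tag{12}$$

Orient $D_k$ as go minus stop. Since $(1-\nu)(\kappa-1)=\kappa\tau$, Eq. 2 becomes

$$D_k(i)=\kappa G_k(i)\big(\rho_k^\beta(i)-\tau\rho_k(i)\big)-\rho_k^\beta(i)\,C_k(i). \tag{13}$$

### 10.2 Two lemmas

**Lemma 5.** *If $\hat D_k(i)>0$, then $\rho_k^\beta(i)>\tau\rho_k(i)$ and $\prod_{1\le i'<i}x_k(i')>2^{-L}$.*

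*Proof.* Since $\rho_k^\beta(i)\ge\mu(i)\ge zH$, we have $D_k(i)>-z\ge-\rho_k^\beta(i)/16$. Eqs. 11 and 13 then give

$$\kappa G_k(i)\big(\rho_k^\beta(i)-\tau\rho_k(i)\big)>\rho_k^\beta(i)/16.$$

This implies the first claim, and also $G_k(i)>1/(16\kappa)\ge1/32$. By Eq. 11, the product exceeds $1/(32H)\ge2^{-L}$. $\square$

**Lemma 6.** *Let $i<n$ be a gate. Consider a policy with $x(i)\le z$ and $x(i+1)\le z$, and let $X$ be the sum of $x$ over the feeders in the stage of $i$. Then*

$$\gamma qX\le\rho(i)\le2\tau q+2qX.$$

*Proof.* We use the flow equation $\rho(s)=\mu(s)+\gamma\sum_{s'}\rho(s')P_x(s',s)$. Let $f_l$ be the visitation frequency of feeder $l$ in this stage. A feeder is entered only from the rung directly above it. Therefore

$$f_L\le2^{-L}/H+zH\le2\cdot2^{-L}/H,\qquad f_l\le2^{-l}/H+f_{l+1}\quad(l<L).$$

By downward induction, $2^{-l}/H\le f_l\le2\cdot2^{-l}/H$. So $f_l\cdot2^{l-L}/H$ lies in $[q,2q]$, and the feeders together contribute between $\gamma qX$ and $2qX$ to $\rho(i)$. The only other contributions are the initial mass $\tau q$ and a flow of at most $zH=\tau q$ from rung $i+1$. $\square$

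### 10.3 Main proof

*Part (a).* Let $T_i$ be the first $k$ with $x_k(i)>z$. If $T_i<\infty$, then $\hat D_k(i)>0$ for some $k<T_i$. By Lemma 5, at that iteration every lower rung $i'$ has $x_k(i')>2^{-L}>z$. So $T_{i'}\le k<T_i$ for all $i'<i$.

Let $S_b$ be the value of $T_i$ at the gate of stage $b$, and put $S_0=1$. From here on, $t_b$ denotes the sequence in Eq. 6 with threshold $\tau/8$. We show by induction that $S_b\ge t_b$ for $0\le b\le B-1$. The case $b=0$ holds by definition.

Let $i$ be the gate of stage $b\ge1$, and suppose $S_b<\infty$. Choose $k<S_b$ with $\hat D_k(i)>0$. Then $k\ge S_{b-1}\ge t_{b-1}$. By the ordering of the times $T$, Lemma 6 applies to every $\pi_j$ with $j\le k$. Let $X_j$ be the corresponding feeder sum.

Always $X_j\le L$. For $j<t_{b-1}$, no feeder of this stage has exceeded $z$, so $X_j\le Lz\le\tau/2$. With $W=W_k(t_{b-1})$, Lemma 6 gives

$$\rho_k^\beta(i)\le3\tau q+2qLW.$$

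By Lemma 5, the product of the $L$ feeder probabilities at iteration $k$ exceeds $2^{-L}$. The inequality of arithmetic and geometric means gives $X_k\ge L/2$, so $\rho_k(i)\ge\gamma qL/2$. Since $\rho_k^\beta(i)>\tau\rho_k(i)$,

$$W>\tau\Big(\frac\gamma4-\frac3{2L}\Big)\ge\frac\tau8,$$

where we used $\gamma\ge0.999$ and $L\ge15$. Hence $S_b\ge k+1\ge t_b$, which completes the induction.

If $N_{\tau/8}(K)\le B-2$, then $K<t_{B-1}\le S_{B-1}\le T_n$. Thus $x_K(n)\le z$ and $V_K(n)\le zH\le1$. Eqs. 11 and 12 give $V^*(n)\ge3H/8$, so

$$J^*-J(\pi_K)\ge\frac{31}{32}\Big(\frac{3H}8-1\Big)\ge\frac H3.$$

For full replay, Eq. 10 with threshold $\tau/8$ gives $t_{B-1}>(1-\tau/8)^{-(B-2)}\ge\exp(\tau(B-2)/8)$. This proves (a).

The critic entered this argument only through Lemma 5. When $\hat D=D$, the lemma also holds for the $\kappa$-critic that multiplies $Q_k(i,\text{go})$ by $\kappa$ where it is positive and is exact elsewhere. Indeed, if $Q_k(i,\text{go})\le0$, then $D_k(i)\le0$. Otherwise $D_k(i)=\kappa Q_k(i,\text{go})\big(\rho_k^\beta(i)-\tau\rho_k(i)\big)$ and $G_k(i)>C_k(i)\ge1/8$.

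*Part (b).* In each of the three variants, Eqs. 2 and 3 show that $D_k(i)$ is a positive multiple of $\lambda G_k(i)-C_k(i)$ for some $\lambda\in[1,\kappa]$. By Eqs. 11 and 12, this is positive whenever all lower rungs go with probability one. By induction, after $i$ greedy updates the rungs $1,\dots,i$ go with probability one and continue to do so. After $n\le H/4$ updates, the policy always goes. By the same two equations, it is greedy for its own action-value function, and so it is optimal. $\square$
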